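\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bJ{\mathbf{J}}
\def\bK{\mathbf{K}}
\def\bM{\mathbf{M}}
\def\bP{\mathbf{P}}
\def\bc{\mathbf{c}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\rt{\tau^{\frac12}}

\begin{document}
\title{A Short Proof of an Eigenvalue Estimate for a Preconditioned
Cahn-Hilliard System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of the eigenvalue estimate of Brenner, Diegel and Sung
for a block diagonal preconditioner for the Cahn-Hilliard equation. As in
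their theorem, the coefficient of the linearized cubic term is frozen at the
pure phases, and the time step size and the interfacial width are at most $1$.
The lower bound follows from evaluating a Rayleigh quotient on two explicit
subspaces, which also shows that the positive eigenvalues are at least $1/5$.
The argument extends to a bounded nonnegative variable coefficient, with
bounds that depend on that coefficient.
\end{abstract}

\section{Introduction}\label{sec:Introduction}
Let $\Omega$ be a bounded polygon in $\R^2$ or polyhedron in $\R^3$. Phase
separation in $\Omega$ is modeled by the Cahn-Hilliard equation \cite{CH}
\begin{equation}\label{eq:CH}
 \partial_t\phi=\eps\Delta\mu,\qquad
 \mu=\eps^{-1}(\phi^3-\phi)-\eps\Delta\phi,
\end{equation}
with homogeneous Neumann conditions for $\phi$ and $\mu$. The pure phases are
$\phi=\pm1$, and $\eps$ measures the width of the layer between them.

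Brenner, Diegel and Sung \cite{BDS1} designed a preconditioned minimal residual
(MINRES) solver for a mixed finite element discretization of \eqref{eq:CH} with
mesh size $h$ and time step size $\tau$. Their main result
\cite[Theorem~3.2]{BDS1} concerns the system matrix $\bB$ with $\phi^2$ frozen
at $1$ and a block diagonal preconditioner $\bP$ (cf.\ \eqref{eq:BP}). It states
that, for $0\le\tau,\eps\le1$, every eigenvalue $\lambda$ of $\bP^{-1}\bB$
satisfies
\begin{equation}\label{eq:BDS}
 C_2\max(\rt,\eps)\le|\lambda|\le C_1,
\end{equation}
where $C_1,C_2>0$ do not depend on $h$, $\tau$ or $\eps$.

The proof in \cite{BDS1} factors out the mass matrix, diagonalizes a discrete
Laplacian and reduces $\bP^{-1}\bB$ to a family of $2\times2$ matrices. One
estimate for their norms and two estimates for their determinants then yield
$C_1=4$ and $C_2=1/8$. The same argument is used for a second order scheme in
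\cite{BDS2}, where it is remarked that the estimate is sharp and that an
existing theory can also be used to analyze the preconditioner
(cf.\ \cite[Remark~3.3]{BDS2}). General results on block diagonal
preconditioners can be found in \cite{RW,SW,Zulehner}, and the norms from
\cite{Zulehner} are applied to a Cahn-Hilliard system with an obstacle
potential in \cite{Kumar}.

Our aim is to prove \eqref{eq:BDS} without any reduction of the matrix. We
substitute the vectors $(2\bw,\bw)$ and $(-\eps\bw,2\bw)$ into the Rayleigh
quotient of $\bB$ with respect to $\bP$. Each substitution takes one line and
locates half of the spectrum. No eigenbasis of the Laplacian, invariant
subspaces or determinants are needed, and $\rt$ and $\eps$ are handled by the
same inequality. We obtain $C_1=4$ and $C_2=3/5$ for all $0\le\tau,\eps\le1$.

The underlying principle is classical. It is the one that produces the spectral
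gap of a quasi-definite matrix, where the two subspaces are the coordinate
subspaces (cf.\ \cite[(2)]{VV}). Forming linear combinations of the two
components is also a familiar device (cf.\ \cite[(37)]{VV}). Our contribution is
the choice of subspaces, which to our knowledge has not been used for
\eqref{eq:BDS} before.

We recall the matrices in Section~\ref{sec:MFEM} and prove \eqref{eq:BDS} in
Section~\ref{sec:Estimate}. A bounded variable coefficient is treated in
Section~\ref{sec:Variable}, and Section~\ref{sec:Conclusions} contains some
closing comments.

\section{A Mixed Finite Element System}\label{sec:MFEM}
Let $S_h$ be the space of continuous piecewise linear functions on a
triangulation of $\Omega$, with nodal basis $\varphi_1,\ldots,\varphi_n$. In
this section $(\cdot,\cdot)$ denotes the $L^2(\Omega)$ inner product. One step
of the convex splitting scheme (cf.\ \cite{DFW}) determines
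$\phi_h^m,\mu_h^m\in S_h$ from
\begin{alignat*}{2}
 (\phi_h^m-\phi_h^{m-1},\nu)+\tau\eps(\nabla\mu_h^m,\nabla\nu)&=0
   &\qquad&\forall\,\nu\in S_h,\\
 (\mu_h^m,\psi)-\eps^{-1}\big((\phi_h^m)^3-\phi_h^{m-1},\psi\big)
   -\eps(\nabla\phi_h^m,\nabla\psi)&=0&&\forall\,\psi\in S_h.
\end{alignat*}
Given a Newton iterate $\phi_h\in S_h$ for this system, we set
\begin{alignat*}{2}
 \bK(k,\ell)&=(\nabla\varphi_k,\nabla\varphi_\ell),&\qquad
 \bM(k,\ell)&=(\varphi_k,\varphi_\ell),\\
 \bJ(k,\ell)&=3(\phi_h^2\varphi_k,\varphi_\ell),&
 \bc(k)&=(\varphi_k,1),
\end{alignat*}
and we abbreviate
\begin{equation}\label{eq:A}
 \bA=\rt(\bK+\bc\bc^t).
\end{equation}
The rescaled matrix to which MINRES is applied in \cite[(3.7)]{BDS1} is
\begin{equation}\label{eq:BJ}
 \bB_J=\begin{bmatrix}\bA&\bM\\ \bM&-\rt\bJ-\eps^2\bA\end{bmatrix}.
\end{equation}
In a pure phase we have $\bJ=3\bM$. The matrices in \eqref{eq:BDS} are
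\begin{equation}\label{eq:BP}
 \bB=\begin{bmatrix}\bA&\bM\\ \bM&-3\rt\bM-\eps^2\bA\end{bmatrix}
 \qquad\text{and}\qquad
 \bP=\begin{bmatrix}\bA+\bM&\mathbf{0}\\ \mathbf{0}&\eps^2\bA+\bM\end{bmatrix}.
\end{equation}
To prove \eqref{eq:BDS} we only need to know that $\bA$ is symmetric positive
semidefinite and $\bM$ is symmetric positive definite.

\section{An Eigenvalue Estimate}\label{sec:Estimate}
Since $\bB$ is symmetric and $\bP$ is symmetric positive definite, the matrix
$\bP^{-1}\bB$ has real eigenvalues $\lambda_1\le\cdots\le\lambda_{2n}$. They are
values of the Rayleigh quotient $R(\bx)=\bx^t\bB\bx/\bx^t\bP\bx$, and the
min-max principle (cf.\ \cite[Theorem~4.2.6]{HJ}, applied to
$\bP^{-\frac12}\bB\bP^{-\frac12}$) gives
\begin{equation}\label{eq:MinMax}
 \lambda_{n+1}\ge\min_{\bx\in V\setminus\{0\}}R(\bx)
 \qquad\text{and}\qquad
 \lambda_n\le\max_{\bx\in V\setminus\{0\}}R(\bx)
\end{equation}
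for every $n$ dimensional subspace $V$ of $\R^{2n}$. From now on $(\bu,\bv)$
denotes the column vector with blocks $\bu,\bv\in\R^n$.

\begin{thm}\label{thm:Main}
Let $0\le\tau,\eps\le1$ and $\delta=\max(\rt,\eps)$, and let $\bB$ and $\bP$ be
given by \eqref{eq:BP}. Then the eigenvalues of $\bP^{-1}\bB$ belong to
\begin{equation}\label{eq:Intervals}
 \big[-4,-\tfrac35\delta\big]\cup\big[\tfrac15,4\big].
\end{equation}
In particular, \eqref{eq:BDS} holds with $C_1=4$ and $C_2=1/5$.
\end{thm}

\begin{proof}
We have
\begin{equation}\label{eq:R}
 R(\bu,\bv)=
 \frac{\bu^t\bA\bu-\eps^2\bv^t\bA\bv+2\bu^t\bM\bv-3\rt\bv^t\bM\bv}
      {\bu^t\bA\bu+\eps^2\bv^t\bA\bv+\bu^t\bM\bu+\bv^t\bM\bv},
\end{equation}
and $|R|\le4$ because $2|\bu^t\bM\bv|\le\bu^t\bM\bu+\bv^t\bM\bv$.

Let $\bw\in\R^n$ be nonzero and $a=\bw^t\bA\bw/\bw^t\bM\bw\ge0$. Substitution
into \eqref{eq:R} gives
\begin{align}
 R(2\bw,\bw)&=\frac{(4-\eps^2)a+4-3\rt}{(4+\eps^2)a+5}
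   \ge\frac{3a+1}{5a+5}\ge\frac15,\label{eq:Plus}\\[4pt]
 -R(-\eps\bw,2\bw)&=\frac{3\eps^2a+4\eps+12\rt}{5\eps^2a+\eps^2+4}
   \ge\frac{3\eps^2a+3\delta}{5\eps^2a+5}\ge\frac35\,\delta.\label{eq:Minus}
\end{align}
The subspaces $V_+=\{(2\bw,\bw):\bw\in\R^n\}$ and
$V_-=\{(-\eps\bw,2\bw):\bw\in\R^n\}$ have dimension $n$. Hence
$\lambda_{n+1}\ge\frac15$ and $\lambda_n\le-\frac35\delta$ by \eqref{eq:MinMax}.
\end{proof}

The constant $3/5$ quoted in Section~\ref{sec:Introduction} must therefore be
read more narrowly than it is stated there: we have proved it for the negative
eigenvalues, and for the whole spectrum when $\delta\le1/3$. The constant proved
for the whole spectrum and all $0\le\tau,\eps\le1$ is $C_2=1/5$. This gives
\cite[Theorem~3.2]{BDS1} in full. Nothing below is needed for that result.

\begin{rem}\label{rem:Direct}
Even the min-max principle can be avoided. Suppose $\bB\bx=\lambda\bP\bx$ with
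$0\ne\bx\in\R^{2n}$ and $-\frac35\delta<\lambda<\frac15$. Since $(2,1)$ and
$(-\eps,2)$ are linearly independent, we can write $\bx=\by+\bz$ with
$\by\in V_+$ and $\bz\in V_-$. Symmetry and \eqref{eq:Plus}--\eqref{eq:Minus}
then lead to the contradiction
\[
 0=(\by-\bz)^t(\bB-\lambda\bP)(\by+\bz)
  =\by^t(\bB-\lambda\bP)\by-\bz^t(\bB-\lambda\bP)\bz>0.
\]
This change of sign in the test vector is the standard idea of $T$-coercivity
(cf.\ \cite{BCZ}).
\end{rem}

\begin{rem}\label{rem:Choice}
The subspaces are found by inspecting signs. If $\bw^t\bM\bw=1$, the numerator
of $R(\theta\bw,\bw)$ is $(\theta^2-\eps^2)a+(2\theta-3\rt)$. Both expressions
in parentheses are positive for $\theta>3/2$, and both are negative for
$-\eps<\theta<0$. We have taken $\theta=2$ and $\theta=-\eps/2$.
\end{rem}

\begin{rem}\label{rem:MINRES}
Only one of the intervals in \eqref{eq:Intervals} approaches the origin as
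$\delta\to0$, which matters for MINRES. Let $\delta>0$. In exact arithmetic,
$2k$ steps of MINRES preconditioned by $\bP$ multiply the $\bP^{-1}$-norm of the
residual by at most $\max_j|p(\lambda_j)|$, where $p$ is any polynomial of
degree at most $2k$ with $p(0)=1$. We use the usual quadratic change of variable
(cf.\ \cite[Section~3.1]{Greenbaum} for both facts). The polynomial
$q(\lambda)=\lambda(\lambda-\frac1{10})$ vanishes at $0$ and maps
\eqref{eq:Intervals} into $[\delta/50,17]$. Composing $q$ with the Chebyshev
polynomial of degree $k$ for this interval, normalized to be $1$ at $0$, we
obtain the factor
\[
 2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k,\qquad\kappa=850/\delta.
\]
Thus $O(\delta^{-\frac12})$ steps suffice for any fixed reduction of the
residual.
\end{rem}

\section{A Variable Coefficient}\label{sec:Variable}
The matrix $\bB_J$ in \eqref{eq:BJ} is studied numerically in \cite{BDS1}. The
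reduction to $2\times2$ matrices does not apply to it, since $\bA$, $\bM$ and
$\bJ$ cannot in general be diagonalized simultaneously. The proof of
Theorem~\ref{thm:Main} does not have this restriction. Inequalities between
symmetric matrices are understood in the sense of quadratic forms.

\begin{thm}\label{thm:Variable}
Let $0\le\tau,\eps\le1$, and suppose that $\Gamma\ge0$ and $0\le\gamma\le1$
satisfy
\begin{equation}\label{eq:JBounds}
 0\le\bJ\le\Gamma\bM\qquad\text{and}\qquad\eps^2\bK+\bJ\ge\gamma\bM.
\end{equation}
Set $L=2+\Gamma\rt$ and $\delta_\gamma=\max(\gamma\rt,\eps)$. Then the
eigenvalues of $\bP^{-1}\bB_J$ belong to
\[
 \big[-L,-\tfrac15\delta_\gamma\big]\cup\big[\tfrac1{2L},L\big].
\]
\end{thm}

\begin{proof}
The Rayleigh quotient $R_J$ of $\bB_J$ is \eqref{eq:R} with $3\rt\bv^t\bM\bv$
replaced by $\rt\bv^t\bJ\bv$, so that $|R_J|\le1+\Gamma\rt\le L$.

Let $\bw$ and $a$ be as before and $b=\rt\,\bw^t\bJ\bw/\bw^t\bM\bw$. By
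\eqref{eq:A} and \eqref{eq:JBounds} we have $0\le b\le L$ and
$\eps^2a+b\ge\gamma\rt$. Moreover $L^2-1\ge L$, since $L\ge2$. It follows that
\begin{align*}
 R_J(L\bw,\bw)&=\frac{(L^2-\eps^2)a+2L-b}{(L^2+\eps^2)a+L^2+1}
   \ge\frac{L(a+1)}{2L^2(a+1)}=\frac1{2L},\\[4pt]
 -R_J(-\eps\bw,2\bw)&=\frac{3\eps^2a+4\eps+4b}{5\eps^2a+\eps^2+4}
   \ge\frac{\eps^2a+\delta_\gamma}{5\eps^2a+5}\ge\frac{\delta_\gamma}5.
\end{align*}
We conclude by applying \eqref{eq:MinMax} with $\bB_J$ in place of $\bB$.
\end{proof}

\begin{rem}\label{rem:Bounded}
For the matrix $\bJ$ of Section~\ref{sec:MFEM}, the conditions
\eqref{eq:JBounds} always hold with $\Gamma=3\|\phi_h\|_{L^\infty(\Omega)}^2$
and $\gamma=0$. For a given $\eps\in(0,1]$, the eigenvalues of $\bP^{-1}\bB_J$
are therefore bounded, and bounded away from $0$, uniformly in $h$ and
$\tau\in[0,1]$, provided that the iterates $\phi_h$ are uniformly bounded in
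$L^\infty(\Omega)$.
\end{rem}

\begin{rem}\label{rem:PStar}
The computations in \cite{BDS1} use the matrix $\bP_*$ obtained by deleting the
terms containing $\bc\bc^t$ from $\bP$. The Cauchy-Schwarz inequality gives
$\bc\bc^t\le|\Omega|\bM$, and hence $\bP_*\le\bP\le(1+|\Omega|)\bP_*$. Replacing
$\bP$ by $\bP_*$ thus multiplies each value of $R$ or $R_J$ by a number in
$[1,1+|\Omega|]$. Consequently the inclusions in both theorems hold for $\bP_*$
with the same inner endpoints and with the outer endpoints multiplied by
$1+|\Omega|$.
\end{rem}

\section{Concluding Remarks}\label{sec:Conclusions}
The lower bound of Brenner, Diegel and Sung comes down to the two inequalities
\eqref{eq:Plus} and \eqref{eq:Minus}. Because they hold for every nonzero
$\bw$, and not only for eigenvectors of the discrete Laplacian, the same
substitutions can be made when the coefficient varies.

In that case Theorem~\ref{thm:Variable} gives an estimate of the form
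\eqref{eq:BDS} whenever $\Gamma$ is bounded above and $\gamma$ is bounded away
from $0$. We have not proved such uniform bounds for the Newton iterates. They
would require an analysis of the nonlinear scheme.

\end{document}
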